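\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Var}{Var}

\title{\bf A Verification-Based Approach to Exact Distributions and Optimal Uncertainties for Fast Sketched Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketching replaces a large regression problem by a small one. A dense Gaussian or random orthonormal sketch gives an unbiased solution with a tractable finite-sample distribution, and the orthonormal sketch has the smallest possible worst-case error. Fast sketches are known to share these properties only approximately, asymptotically, or after a failure event is excluded. This paper asks: Must a fast sketch give up any statistical accuracy at all?

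We show that it need not. For every $q$ there is a data-oblivious sketch that is applied to a vector of length $n$ in $O(qn\log^{13}n)$ operations and has the following property. Take any semialgebraic problem with finitely many solutions that can be \emph{checked} with $q$ matrix-vector products. Then the expected number of solutions in every set is \emph{exactly} the same as for the dense sketch. The problem need not be convex, and may have any number of unknowns. In nearly linear time we thus obtain an exactly unbiased regression sketch that attains the minimax error, exact $t$ intervals, and the exact Wishart and Jacobi singular value correlations of any fixed order on every subspace. The cost of the underlying random rotation is optimal up to the logarithmic factor.
\end{abstract}

\section{Introduction}

Sketched linear regression multiplies a tall design matrix and its response by a random matrix $S$ with few rows, and then solves the smaller problem. Its user faces a choice. Dense rotation-invariant sketches have an exact statistical theory, but applying one costs as much as solving the original problem. Structured sketches are fast, but their theory is approximate. We ask whether this choice is necessary.

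Chi and Ipsen \cite{CI} identified what an answer has to control. For an arbitrary sketch, they expressed the total bias and variance of the solution through the expectations of two random projectors. These expectations involve a pseudoinverse, so events of tiny probability can dominate them. Embedding guarantees, limit theorems and even total variation bounds therefore do not control the total variance. Indeed, every discrete oblivious sketch, including the subsampled randomized Hadamard transform (SRHT), has unbounded total variance over orthonormal designs (Section~\ref{s:limits}).

We construct fast sketches for which these expectations equal their dense counterparts, for every design. The starting point is that the sketched solution is much easier to check than to compute. It depends on the action of $S$ on $p+1$ vectors, where $p$ is the number of variables. Yet the normal equations can be verified with one product with $S$ and one with $S^T$. Our main theorem says that only the cost of verification matters. It applies equally to standard errors, to singular values and vectors, and to stationary points of nonconvex objectives.

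\subsection{Related work}

Sketching for regression goes back to \cite{Sarlos}, and fast transforms to \cite{AC}. The statistical analysis was developed in \cite{MMY,RM,CI}. Exact results are known for Gaussian sketches \cite{AAR,BP}. Epperly and Webber \cite{EW} computed the error of the random orthonormal sketch and proved that it is minimax optimal. They observed similar errors for fast sketches in experiments, and left a theoretical explanation open. Volume sampling is exactly unbiased \cite{DW}, but depends on the design.

For fast sketches, the known results are asymptotic \cite{AAR,DL,DSL} or bound a small bias conditioned on a likely event \cite{DLDM,GTD,NGDL}. For instance, the conditional squared bias bound in \cite{NGDL} for the SRHT with $r$ rows is $p^3/r^3+p/r^2$, up to logarithms.

The closest work on fast imitations of Haar measure is by Pillai, Smith and Vaikuntanathan \cite{PSV}, motivated by a conjecture in \cite{VZ}. They show that $k$ columns of Kac's walk approximately mix after about $nk$ steps, and polynomials of degree $k$ after about $nk^2$ steps. Lu \cite{Lu} simulates a few products with a Haar matrix exactly, at a cost that grows with their number. For regression with $p$ variables, mixing or simulating the relevant columns costs at least order $np$ per vector.

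Our proofs borrow several ideas. We count solutions as in the Kac--Rice formula \cite{AW}, and remove the absolute value from the Jacobian determinant with an identity used by Fyodorov \cite{Fyo}. The pairing of Gaussian integrals with determinants comes from supersymmetry \cite{PS}, whose link to hook-shaped diagrams is well known \cite{BR,CFZ}. Sorting tensors by their repeated indices under random signs and permutations appears in \cite{MPSY}. Polynomial majorants \cite{Bazzi} and the correction of approximate moments to exact ones \cite{AGM} are familiar from the study of limited independence.

\subsection{Overview}

Section~\ref{s:reg} reviews sketched regression, and Section~\ref{s:main} states the main theorem. Its proof has two parts. Section~\ref{s:hook} shows that checkable problems involve only a thin family of representations of the rotation group. Section~\ref{s:fast} constructs a fast rotation that is uniform on this family. Section~\ref{s:stat} derives the statistical consequences, and Section~\ref{s:limits} gives lower bounds.

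\section{Sketched Linear Regression}\label{s:reg}

We fix notation and then recall what is known for dense sketches.

\subsection{Preliminaries}

The symbol $\|\cdot\|$ denotes the Euclidean vector or operator norm, and $\preceq$ the Loewner order. The letters $c,C$ denote positive absolute constants that may change between occurrences. The \emph{cost} of a matrix is the number of additions and scalar multiplications needed to apply it, or its transpose, to a vector. Arithmetic is exact.

A set is \emph{semialgebraic} if it is a finite Boolean combination of polynomial inequalities, and a map is semialgebraic if its graph is. We use two standard facts \cite{BCR}. A semialgebraic set is a finite disjoint union of smooth cells, each semialgebraically diffeomorphic to an open cube. The finite members of a semialgebraic family of sets have uniformly bounded cardinality.

\subsection{The exact and sketched problems}

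Let $X\in\R^{n\times p}$ have rank $p$, and let $y\in\R^n$. The exact solution, projector and residual are
\[
\hat\beta=X^\dagger y,\qquad P_X=XX^\dagger,\qquad \hat e=y-X\hat\beta .
\]
A \emph{sketch} is a random matrix $S\in\R^{r\times n}$ drawn without reference to $X$ and $y$. The sketched solution, oblique projector and bias projector are
\[
\tilde\beta=(SX)^\dagger Sy,\qquad P=X(SX)^\dagger S,\qquad P_0=(SX)^\dagger SX .
\]
Under the model $y\sim\mathcal N(X\beta_0,\sigma^2I_n)$, it is shown in \cite{CI} that
\begin{equation}\label{e:CI}
\E[\tilde\beta]=\E[P_0]\beta_0,\qquad
\Var[\tilde\beta]=\sigma^2X^\dagger\,\E[PP^T]\,(X^\dagger)^T+\Var[P_0\beta_0].
\end{equation}

\subsection{The dense sketches}

Let $U$ be Haar distributed on $SO(n)$. The \emph{Haar sketch} consists of the first $r$ rows of $U$. The \emph{Gaussian sketch} has independent standard normal entries. The following result is our benchmark.

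\begin{lemma}[Theorems 2.1 and 2.2 in \cite{EW}]\label{l:EW}
Let $p+2\le r<n$. For fixed $X$ and $y$, the Haar sketch satisfies $\E[\tilde\beta]=\hat\beta$ and
\begin{equation}\label{e:EW}
\E\|y-X\tilde\beta\|^2=\Big(1+\frac{n-r}{n-p}\cdot\frac{p}{r-p-1}\Big)\|\hat e\|^2 .
\end{equation}
No full-rank sketch with $r$ rows has a smaller factor in the worst case over $X$ and $y$.
\end{lemma}

\section{A Verification-Based Approach}\label{s:main}

We describe a problem by listing, for each candidate solution, the products that would confirm it.

\begin{definition}[Checkable problem]
A \emph{$q$-checkable problem} for $r\times n$ matrices is a semialgebraic set $\cR$ with semialgebraic matrix-valued maps $V,W,V',W'$ on $\cR$, where $V$ and $V'$ have at most $q$ columns in total. Its solution set at $S$ is
\[
Z(S)=\{z\in\cR:\ SV(z)=W(z),\ \ S^TV'(z)=W'(z)\}.
\]
\end{definition}

The dimension of $\cR$ and the complexity of its description are unrestricted. The outcomes of the products can be included among the coordinates of $z$, so adaptive checks are covered. Each of the following problems is $2$-checkable.
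\begin{enumerate}[(E1)]
\item The normal equations: $S(y-X\beta)=w$, $S^Tw=w'$, $X^Tw'=0$.
\item The system $X^TS^TSXb=a$ behind a standard error: $SXb=w$, $S^Tw=w'$, $X^Tw'=a$.
\item The bias projection $b=P_0\beta_0$: $SX(b-\beta_0)=0$, $S^Tw=w'$, $X^Tw'=b$.
\item The eigenpairs $(x,b)$ of $X^TS^TSX$: $SXb=w$, $S^Tw=w'$, $X^Tw'=xb$, $\|b\|=1$.
\item The stationary points of $\mathrm{loss}(S(y-X\beta))+\mathrm{pen}(\beta)$, for a semialgebraic loss and penalty that need not be convex: $S(y-X\beta)=e$, $w\in\partial\,\mathrm{loss}(e)$, $S^Tw=w'$, $X^Tw'\in\partial\,\mathrm{pen}(\beta)$.
\end{enumerate}

\begin{definition}[Matching]
Let $0\le\epsilon<1$. A random matrix $S$ \emph{$(q,\epsilon)$-matches} a random matrix $S^\circ$ if
\[
(1-\epsilon)\,\E\sum_{z\in Z(S^\circ)}f(z)\ \le\ \E\sum_{z\in Z(S)}f(z)\ \le\ (1+\epsilon)\,\E\sum_{z\in Z(S^\circ)}f(z)
\]
for every $q$-checkable problem with $Z(S^\circ)$ almost surely finite, and every Borel function $f\ge0$. For $\epsilon=0$ we say that $S$ \emph{$q$-matches} $S^\circ$.
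\end{definition}

The choice $f=1$ shows that $Z(S)$ is then almost surely finite as well.

\begin{theorem}[Exact matching in nearly linear time]\label{t:main}
Let $q\ge1$, $n\ge2$ and $1\le r\le n$.
\begin{enumerate}[(a)]
\item There is a random rotation $Q\in SO(n)$ that $q$-matches $U$. There are a sketch $S_H$ with orthonormal rows that $q$-matches the Haar sketch, and a sketch $S_G$ that $q$-matches the Gaussian sketch. Every realization of $Q$, $S_H$ and $S_G$ has cost $O(qn\log^{13}n)$.
\item For each integer $m\ge1$, there is an explicit random rotation that is generated and applied in $O(mqn\log^{13}n)$ operations and draws of scalar random variables. It depends on a seed that is drawn once. With probability at least $1-1/n$ over the seed, it $(q,n^{-m})$-matches $U$.
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{s:assembly}. The law in (a) is the law in (b) with $m=1$, reweighted by a factor in $[1-2/n,1+2/n]$. We do not give an efficient sampler for the reweighted law. When solutions are unique, matching means equality in distribution.

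\begin{corollary}[Unique solutions]\label{c:unique}
Let $S$ $2q$-match $S^\circ$. If a $q$-checkable problem almost surely has exactly one solution at $S^\circ$, then the same holds at $S$, and the two solutions have the same distribution.
\end{corollary}

\begin{proof}
Pairs of distinct solutions form a $2q$-checkable problem, which almost surely has no solution at $S^\circ$. Hence $|Z(S)|\le1$ almost surely. Also $\E|Z(S)|=1$. Now let $f$ range over indicator functions.
\end{proof}

Theorem~\ref{t:main} goes beyond Lemma~\ref{l:EW} and the results for fast sketches cited above in three ways.
\begin{enumerate}
\item It gives equalities at every finite size, without conditioning. Since $f$ may be unbounded, they cover moments of the pseudoinverse and arbitrarily remote tails.
\item The cost per vector does not depend on $p$ or $r$, and no oversampling is required.
\item One sketch serves all problems, including eigenvalue problems and nonconvex problems whose dense answer is itself unknown.
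\end{enumerate}

\section{Hook Representations and Checkable Problems}\label{s:hook}

We first introduce a space $\cA_q$ of functions on $SO(n)$. We then show that $\cA_{2q}$ controls all $q$-checkable problems, and that a small error on this space can be removed entirely.

\subsection{Representations of the rotation group}

Integrals over $SO(n)$ are with respect to Haar probability measure. A \emph{generator} is a purely imaginary Hermitian matrix. For $a\le n/2$ put
\[
z_a=(e_{2a-1}+\ii e_{2a})/\sqrt2,\qquad H_a=z_az_a^*-\bar z_a\bar z_a^{\,*} .
\]
Then $e^{\ii\theta H_a}$ rotates coordinates $2a-1$ and $2a$.

The irreducible unitary representations $\rho_\lambda$ of $SO(n)$ are indexed by integer vectors $\lambda_1\ge\dots\ge\lambda_{\lfloor n/2\rfloor}\ge0$, viewed as Young diagrams. For even $n$ the last entry may also be negative. In that case we replace it by its absolute value and $z_{n/2}$ by its conjugate, and nothing below changes. Write $d_\lambda$ for the dimension, $k=|\lambda|=\sum_i\lambda_i$ for the \emph{level}, $\tau_\lambda=d_\lambda^{-1}\tr$ for the normalized trace, and $\hat A=d\rho_\lambda(A)$ for the action of a generator. We use the following classical facts \cite{GW}.
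\begin{enumerate}[(F1)]
\item The representation $\rho_\lambda$ occurs in the traceless tensors in $(\C^n)^{\otimes k}$. A unit highest weight vector $v$ is the tensor product, over the columns of $\lambda$, of $z_1\wedge\dots\wedge z_j$, where $j$ is the column length. In particular $\sum_{|\lambda|=k}d_\lambda\le n^k$. Polynomials of degree $k$ in the entries of $g\in SO(n)$ involve only levels up to $k$.
\item The Casimir formula gives $\tau_\lambda(\hat H_a^2)=\binom n2^{-1}\sum_i\lambda_i(\lambda_i+n-2i)$.
\item Every $\nu$ in the restriction of $\rho_\lambda$ to $SO(n-1)$ has $\nu_i\le\lambda_i$ for all $i$.
\item If a generator $A$ has eigenvalues $\pm a_i$, with $a_1\ge a_2\ge\dots\ge0$, then $\hat A\preceq(\sum_i\lambda_ia_i)I$.
\item For $n>2q$, the constituents of the polynomial ring $\mathrm{Pol}(\R^{n\times q})$ are the $\lambda$ with at most $q$ rows.
\end{enumerate}

\subsection{Hook functions}

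For $n>2q+2$ let $\cH_q=\{\lambda:\lambda_{q+1}\le q\}$. These diagrams fit in a hook of $q$ rows and $q$ columns, and their level is unbounded. Let $\cA_q$ be the uniform closure of the span of their matrix coefficients.

\begin{lemma}[Hook functions]\label{l:hook}
\begin{enumerate}[(a)]
\item For fixed vectors $x_1,\dots,x_q$, the space $\cA_q$ contains every product of a continuous function of $gx_1,\dots,gx_q$ with $q$ minors of $g$ of any sizes. It is closed under conjugation, and $\cA_q\cA_q\subseteq\cA_{2q}$.
\item For $k\ge1$, we have $\sum_{\lambda\in\cH_q,\,|\lambda|=k}d_\lambda^2\le(4k+2)^{3qn}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We claim that $\cH_q$ is the set of constituents of
\[
\mathcal F_q=\mathrm{Pol}(\R^{n\times q})\otimes\big({\textstyle\bigwedge}\C^n\big)^{\otimes q}.
\]
A highest weight of $\mathcal F_q$ is a highest weight of the first factor plus a weight of the second. The latter has entries in $[-q,q]$, so (F5) gives $\lambda_{q+1}\le q$. Conversely, each $\lambda\in\cH_q$ is the sum of its first $q$ columns and a diagram $\lambda^0$ with at most $q$ rows. The tensor product of the corresponding highest weight vectors generates a copy of $\rho_\lambda$ in $\mathcal F_q$.

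Minors are matrix coefficients of $\bigwedge\C^n$, and polynomials in $gx_1,\dots,gx_q$ are matrix coefficients of $\mathrm{Pol}(\R^{n\times q})$. Moreover, $\mathcal F_q$ is self-conjugate and $\mathcal F_q\otimes\mathcal F_q=\mathcal F_{2q}$. Together with the Weierstrass theorem, this gives (a).

Weyl's dimension formula for $\lambda^0$ has at most $qn$ factors different from $1$, each at most $2k+1$. Thus $d_\lambda\le2^{qn}d_{\lambda^0}\le(4k+2)^{qn}$. The first $q$ rows, the first $q$ columns and a sign determine $\lambda$. So the sum in (b) has at most $2(k+1)^{2q}\le(4k+2)^{qn}$ terms.
\end{proof}

\subsection{From hook functions to solutions}

Let $\cM_q$ be the manifold of $n\times q$ matrices with orthonormal columns. We need one qualitative condition to exclude degenerate solutions.

\begin{definition}[Regularity]
A random rotation is \emph{$q$-regular} if its law is absolutely continuous with respect to that of a product $\Gamma(\theta)g'$ of the following kind. The vector $\theta$ has a density on an open subset of a Euclidean space, and $g'$ is an independent random rotation. The map $\Gamma$ into $SO(n)$ is smooth, and $\theta\mapsto\Gamma(\theta)V$ is a submersion into $\cM_q$ for every $V\in\cM_q$.
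\end{definition}

\begin{theorem}[Transfer to checkable problems]\label{t:transfer}
Let $n>4q+2$, and let $Q$ be $q$-regular. Suppose that
\begin{equation}\label{e:hookmatch}
\Big|\E F(Q)-\int F\Big|\le\epsilon\int F\qquad\text{for all nonnegative }F\in\cA_{2q}.
\end{equation}
Then $Q$ $(q,\epsilon)$-matches $U$.
\end{theorem}

\begin{proof}
\emph{Reduction to orthonormal frames.} For a rotation $g$, the condition $g^TV'=W'$ is the same as $gW'=V'$. So we may write $Z(g)=\{z\in\cR:gV(z)=W(z)\}$, with $q$ columns. Gram--Schmidt applied to $[V(z),I_n]$ gives a semialgebraic map $\tilde V:\cR\to\cM_q$ with $\range V(z)\subseteq\range\tilde V(z)$. Replace $\cR$ by
\[
\{(z,\tilde W)\in\cR\times\cM_q:\ \tilde W\,\tilde V(z)^TV(z)=W(z)\},
\]
and the check by $g\tilde V(z)=\tilde W$. The solutions correspond bijectively. Hence we may assume that $V$ and $W$ take values in $\cM_q$. Decompose the graph of $(V,W)$ into cells and treat each separately. We may then assume that $\cR$ is an open cube of some dimension $e$, and that $V,W$ are smooth and semialgebraic. Put $d=\dim\cM_q$.

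\emph{Transversality.} Call $g$ \emph{transversal} if $z\mapsto(gV(z),W(z))$ is transverse to the diagonal of $\cM_q\times\cM_q$. For fixed $g'$, the map $(\theta,z)\mapsto(\Gamma(\theta)g'V(z),W(z))$ is transverse to the diagonal, because its $\theta$-derivative spans the tangent space of the first factor. By the parametric transversality theorem \cite{GP}, $Q$ is almost surely transversal. So is $U$, with the group element itself as the parameter.

Let $g$ be transversal. If $e<d$, then $Z(g)$ is empty. If $e>d$ and $Z(g)$ is nonempty, then the implicit function theorem gives infinitely many solutions at every rotation near $g$. This contradicts the almost sure finiteness of $Z(U)$. Thus only $e=d$ remains. In this case $Z(g)$ is discrete and semialgebraic, so it has uniformly bounded size.

The two expected counting measures on $\cR$ are therefore finite. By a partition of unity, it suffices to compare them on continuous $f\ge0$ with small compact support.

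\emph{Counting solutions.} Choose a linear map $\pi:\R^{n\times q}\to\R^d$ that is a chart on a neighborhood $\mathcal O\subset\cM_q$ of $W(\operatorname{supp}f)$. Choose a continuous $\chi:\cM_q\to[0,1]$ that has compact support in $\mathcal O$ and equals $1$ on $W(\operatorname{supp}f)$. Let $\delta_t$ be a continuous probability density supported in the ball of radius $t$ in $\R^d$. Define $\Phi_g(z)=\pi(gV(z)-W(z))$ and
\[
N_t(g)=\int f(z)\,\chi(gV(z))\,\delta_t(\Phi_g(z))\,|\det D\Phi_g(z)|\,dz .
\]
By the area formula,
\[
N_t(g)=\int\delta_t(u)\sum_{z:\,\Phi_g(z)=u}f(z)\,\chi(gV(z))\,du .
\]
Almost every $u$ is a regular value and has a finite fiber. The fibers form a semialgebraic family, so $N_t(g)$ is bounded uniformly in $t$ and $g$.

Let $g$ be transversal, and consider the compact set of $z\in\operatorname{supp}f$ with $gV(z)\in\operatorname{supp}\chi$. On this set the zeros of $\Phi_g$ are exactly the solutions, and they are nondegenerate. Hence $N_t(g)\to\sum_{z\in Z(g)}f(z)$ as $t\to0$. By bounded convergence, it remains to prove the inequality in \eqref{e:hookmatch} for $F=N_t$.

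\emph{The count is a mixture of hook functions.} Every $d\times d$ matrix $J$, singular or not, satisfies
\[
|\det J|=\int_{\R^d}(2\pi)^{-d/2}(\det J)^2e^{-\|Jx\|^2/2}\,dx .
\]
Apply this to $J=D\Phi_g(z)$. We obtain $N_t(g)=\iint F_{z,x}(g)\,dx\,dz$, where
\[
F_{z,x}(g)=(2\pi)^{-d/2}f(z)\,\chi(gV(z))\,\delta_t(\Phi_g(z))\,e^{-\|Jx\|^2/2}\,(\det J)^2\ \ge0 .
\]
Fix $z$ and $x$. We have $Jx=\pi(g\,DV(z)x-DW(z)x)$. So all factors except $(\det J)^2$ are continuous functions of $g$ applied to $2q$ fixed vectors, namely the columns of $V(z)$ and of $DV(z)x$.

Further, $J=B_0+B_1(I_q\otimes g)B_2$ with fixed matrices $B_i$. By the Laplace and Cauchy--Binet expansions, $\det J$ is a linear combination of minors of $I_q\otimes g$. Each of these is zero or a product of $q$ minors of $g$. Lemma~\ref{l:hook} gives $F_{z,x}\in\cA_{2q}$. Now integrate \eqref{e:hookmatch} over $z$ and $x$, using Tonelli's theorem.
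\end{proof}

The proof explains why the number of unknowns is irrelevant. The Jacobian may involve the action of $g$ on the whole space, but it enters only through its determinant, and a minor of any size occupies a single column of a diagram.

\subsection{Removing the error}

We measure the distance of a random rotation from Haar measure by
\[
\Delta_q(Q)=\sum_{\lambda\in\cH_q,\ \lambda\ne0}d_\lambda^2\,\|\E\rho_\lambda(Q)\| .
\]

\begin{lemma}[Reweighting]\label{l:tilt}
Suppose that $\Delta_{2q}(Q)\le\epsilon\le1/4$. Then $|\E F(Q)-\int F|\le\epsilon\int F$ for all nonnegative $F\in\cA_{2q}$. Moreover, there is a real continuous $\psi$ with $|\psi|\le2\epsilon$ such that
\[
\E\big[(1+\psi(Q))F(Q)\big]=\int F\qquad\text{for all }F\in\cA_q .
\]
\end{lemma}

\begin{proof}
The Fourier algebra consists of the functions $\sum_\lambda d_\lambda\tr(B_\lambda\rho_\lambda(g)^*)$ with finite norm $\sum_\lambda d_\lambda\|B_\lambda\|_1$, where $\|\cdot\|_1$ is the nuclear norm. This norm dominates the supremum norm and is submultiplicative under pointwise products \cite{Eym}. The truncation $\mathsf T$ of the series to $\cH_q$ does not increase it. Put
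\[
\eta(g)=\sum_{\lambda\in\cH_{2q},\ \lambda\ne0}d_\lambda\tr\big(\E[\rho_\lambda(Q)]\,\rho_\lambda(g)^*\big).
\]
This function is real and has norm at most $\epsilon$. Schur orthogonality gives $\E F(Q)=\int(1+\eta)F$ for $F\in\cA_{2q}$, which proves the first claim.

The map $\psi\mapsto-\mathsf T(\eta+\eta\psi)$ is a contraction on the real functions in the algebra. Its fixed point $\psi$ lies in $\cA_q$ and has norm at most $\epsilon/(1-\epsilon)$. For $F\in\cA_q$ we have $(1+\psi)F\in\cA_{2q}$, so
\[
\E\big[(1+\psi(Q))F(Q)\big]=\int F+\int(\psi+\eta+\eta\psi)F .
\]
The last integral vanishes because $\mathsf T(\psi+\eta+\eta\psi)=0$ and $\bar F\in\cA_q$.
\end{proof}

The case $F=1$ shows that the weight $1+\psi$ defines a probability law. It has the same support as the original law, so exactness adds nothing to the cost.

\section{A Fast Rotation}\label{s:fast}

We now construct a regular rotation with small $\Delta_q$. It has three blocks, which treat low, intermediate and high levels. Until the proof of Theorem~\ref{t:main}, we assume that $n$ exceeds a large absolute constant and that $q\le4n/\log^{13}n$. With a small constant $c_0$ and a large constant $C_0$, put
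\[
k_0=\lfloor c_0n/\log^{10}n\rfloor,\qquad \ell=\lfloor k_0/128\rfloor,\qquad L=\lceil C_0\,q\log^{11}n\rceil .
\]

\subsection{Low levels}

Let $\mathsf C$ be the orthogonal discrete cosine matrix. It has cost $O(n\log n)$ and entries bounded by $\sqrt{2/n}$. Let $\mathsf F=\mathsf C^TD\mathsf C$, where $D$ is diagonal with independent random signs.

We use an inequality of Rudelson and Vershynin \cite{RV}, \cite[Lemma 8.2]{Rau}. If $x_1,\dots,x_n\in\R^n$ have entries bounded by $b$ and $\sum_ax_ax_a^T=I$, then
\[
\E\max_{|I|\le k}\Big\|\Big(\sum_aD_{aa}x_ax_a^T\Big)_{I,I}\Big\|\le Cb\sqrt k\,\log^2n .
\]
For the rows of $\mathsf C$, the maximum is a convex function of the signs with Lipschitz constant at most $\sqrt{2k/n}$. Talagrand's concentration inequality \cite{Tal} and a union bound over $k$ show that, with probability at least $1-n^{-2}$,
\begin{equation}\label{e:flat}
\|\mathsf F_{I,J}\|\le\kappa\sqrt{k/n}\quad\text{whenever }|I|+|J|\le k\le n,\qquad\kappa=C\log^2n .
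\end{equation}
We fix such an $\mathsf F$ as the first part of the seed, and negate one row if necessary to make $\det\mathsf F=1$.

Let $K,K'$ be independent and uniform on the group of signed permutation matrices of determinant $1$. Let $G$ be the product of $\lceil4\log_2n\rceil$ independent copies of $K\mathsf FK'$. Its cost is $O(n\log^2n)$.

\begin{lemma}[Low levels]\label{l:low}
If $1\le k=|\lambda|\le k_0$, then $\|\E\rho_\lambda(G)\|\le n^{-4k}$. Consequently, $\E F(G)\le2\int F$ for every polynomial $F$ of degree at most $k_0$ that is nonnegative on $SO(n)$.
\end{lemma}

\begin{proof}
The matrix $\E K^{\otimes k}$ is the orthogonal projector onto the invariant tensors. By (F1), it suffices to prove $|\langle v,\mathsf F^{\otimes k}w\rangle|\le2^{-k}$ for invariant traceless unit tensors $v,w$ of order $k$.

An index tuple partitions the $k$ positions into blocks of equal values. It leaves some coordinate unused, and a sign change there corrects the determinant of any signed permutation. Thus the entry of $v$ is a number $c_{\mathcal P}$ that depends only on the partition $\mathcal P$, and it vanishes unless all blocks have even size. The tuples with $s$ distinct values carry squared norm
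\[
M_s=n(n-1)\cdots(n-s+1)\sum_{|\mathcal P|=s}|c_{\mathcal P}|^2 .
\]

Suppose $\mathcal P$ has $s$ blocks, including a block $e$ of size two. The trace over the two positions in $e$ vanishes. Hence $(n-s+1)c_{\mathcal P}=-\sum_{B\ne e}c_{\mathcal P(e,B)}$, where $\mathcal P(e,B)$ merges $e$ with the block $B$. Since $\sum_{B\ne e}|e\cup B|\le2k$, the Cauchy--Schwarz inequality gives
\[
(n-s+1)^2|c_{\mathcal P}|^2\le2k\sum_{B\ne e}\frac{|c_{\mathcal P(e,B)}|^2}{|e\cup B|}.
\]
Sum this over $\mathcal P$ and $e$. On the right, a partition $\mathcal P'$ with $s-1$ blocks receives weight at most $2k\sum_{B'\in\mathcal P'}\binom{|B'|}2/|B'|\le k^2$. On the left, a partition into $s$ even blocks has at least $2s-k/2$ blocks of size two. Therefore
\[
M_s\le(100k/n)\,M_{s-1}\qquad\text{for }s\ge0.26k .
\]
It follows that the part of $v$ with more than $0.3k$ distinct values has squared norm at most $2(100k/n)^{k/25}$. The same holds for $w$.

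Split the remaining parts as $\sum_Iv_I$ and $\sum_Jw_J$, according to the set of values in the tuple. There are at most $(10n/k)^{0.3k}$ sets of size at most $0.3k$. Also $|\langle v_I,\mathsf F^{\otimes k}w_J\rangle|\le\|\mathsf F_{I,J}\|^k\|v_I\|\|w_J\|$. From \eqref{e:flat} and the Cauchy--Schwarz inequality,
\[
|\langle v,\mathsf F^{\otimes k}w\rangle|\le(32\kappa^5k/n)^{k/5}+3(100k/n)^{k/50}.
\]
This is at most $2^{-k}$ when $c_0$ is small.

For the last claim, each Fourier coefficient $\int F\rho_\lambda^*$ has norm at most $\int F$. Fourier inversion and (F1) give $\E F(G)\le(1+\sum_{k\ge1}n^{-2k})\int F$.
\end{proof}

\subsection{Intermediate levels}

We use Lemma~\ref{l:low} to control all higher levels. The link is that a polynomial in the generators depends polynomially on $g$ under conjugation, with a degree that does not depend on the representation.

For $h\in SO(n)$ put $v_h=\rho_\lambda(h)v$, with $v$ as in (F1). Put $\zeta_i=hz_i$ and $\Lambda_h=\sum_i\lambda_i\,hH_ih^T$. Schur's lemma gives $\tau_\lambda(B)=\int\langle v_h,Bv_h\rangle\,dh$. For every generator $A$,
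\begin{equation}\label{e:coh}
\langle v_h,\hat Av_h\rangle=\sum_i\lambda_i\,\zeta_i^*A\zeta_i=\tfrac12\tr(\Lambda_hA),
\qquad
\langle v_h,e^{\hat A}v_h\rangle\le\prod_i\big(\zeta_i^*e^A\zeta_i\big)^{\lambda_i}.
\end{equation}
Indeed, a column of length $j$ contributes the factor $\det[\zeta_a^*e^A\zeta_b]_{a,b\le j}$ to $\langle v_h,e^{\hat A}v_h\rangle$. Differentiation gives the first formula, and Hadamard's inequality gives the second.

Let $x$ be uniform on the unit sphere in $\R^n$, and let $\Pi$ be a real orthogonal projector of rank $j$. Comparison with a Gaussian vector gives the standard bounds
\begin{equation}\label{e:sphere}
\E e^{a^Tx}\le e^{\|a\|^2/(2n)},\qquad \E e^{tn\|\Pi x\|^2}\le(1-2t)^{-j/2}\quad(0\le t<1/2).
\end{equation}
By Jensen's inequality, the second bound also holds for convex combinations of variables distributed as $\|\Pi x\|^2$. For Haar distributed $h$, this includes convex combinations of the $\|\Pi\zeta_i\|^2$.

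Let $\Theta$ be the joint spectral projector of the commuting operators $\hat H_1,\dots,\hat H_\ell$ for the eigenvalues $(w_1,\dots,w_\ell)$ with $\max_a|w_a|\le3k/n^2$.

\begin{lemma}[Intermediate levels]\label{l:mid}
For every $\lambda$ with $k=|\lambda|>k_0$ and every unit vector $v'$,
\[
\E\|\Theta\rho_\lambda(G)v'\|^2\le\exp\big(-c\min(k,n)/\log^{10}n\big).
\]
\end{lemma}

\begin{proof}
For any diagram $\nu$ put $\omega(\nu)=\sum_i\nu_i(\nu_i+n)$. Write
\[
\omega=\omega(\lambda),\qquad u=\frac{\omega}{n^2},\qquad\alpha=\frac u{1+u},\qquad\gamma=\frac{c_1}{1+u},\qquad\Psi=\prod_{a=1}^\ell(I-\gamma\hat H_a^2),
\]
where $c_1\le1$ is a small constant. Since $u\ge k/n$, we have $\alpha\ge\min(k,n)/(2n)$. Since $u\ge k^2/n^3$, the eigenvalues of $\Psi$ on the range of $\Theta$ are at least $1-9\ell/n\ge1/2$. Thus $\Theta\preceq4\Psi^2$.

The operator $\rho_\lambda(g)^*\hat H_a\rho_\lambda(g)=d\rho_\lambda(g^TH_ag)$ is quadratic in $g$. So $\|\Psi\rho_\lambda(g)v'\|^2$ is a polynomial of degree at most $8\ell\le k_0$, with Haar integral $\tau_\lambda(\Psi^2)$. By Lemma~\ref{l:low}, the expectation in question is at most $8\tau_\lambda(\Psi^2)$. Since $\alpha\ell\to\infty$ with $n$, it suffices to prove
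\begin{equation}\label{e:goal}
\tau_\lambda(\Psi^2)\le2e^{-c\alpha\ell}.
\end{equation}

\emph{Moments of one generator.} We have $e^{sH_1}=I+H_1\sinh s+H_1^2(\cosh s-1)$. By \eqref{e:coh},
\[
\tau_\lambda(e^{s\hat H_1})\le\E_h\exp\big(Y_1\sinh s+Y_2(\cosh s-1)\big),
\]
where $Y_1=\frac12\tr(\Lambda_hH_1)$ and $Y_2=\sum_i\lambda_i\|H_1^2\zeta_i\|^2$. Here $Y_1=x^T\xi x'$, where $x,x'$ are the first two rows of $h$ and $\xi=\ii\sum_i\lambda_iH_i$ is real. Apply \eqref{e:sphere} to $x'$ in the hyperplane $x^\perp$, and then to $\|\xi x\|^2=\sum_i\lambda_i^2\|H_i^2x\|^2$. This gives $\E e^{tY_1}\le(1-2t^2u)^{-1}$ when $2t^2u<1$. Likewise, $\E e^{tY_2}\le(1-2tu)^{-1}$ when $0\le2tu<1$.

Take $s=\pm1/(6\sqrt{1+u})$. Then $|2\sinh s|\le3|s|$ and $2(\cosh s-1)\le2s^2$. The Cauchy--Schwarz inequality yields $\tau_\lambda(e^{s\hat H_1})\le(1-\alpha/2)^{-1}\le1+\alpha$. Averaging the two signs gives
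\begin{equation}\label{e:mom}
\tau_\lambda(\hat H_1^{2j})\le(2j)!\,36^j\,u(1+u)^{j-1}\qquad(j\ge1).
\end{equation}

\emph{Revealing one plane at a time.} Let $SO(n-2j)$ act on the last $n-2j$ coordinates. The isotypic projectors of these subgroups, for $j\le\ell$, commute with each other and with $\hat H_1,\dots,\hat H_\ell$. Hence $\tau_\lambda$ defines a joint distribution of diagrams $\nu^0=\lambda,\nu^1,\dots,\nu^\ell$ and eigenvalues $w_1,\dots,w_\ell$. By (F3), the diagrams decrease.

Fixing $\nu^1,\dots,\nu^j$ and $w_1,\dots,w_j$ selects an $SO(n-2j)$-invariant subspace that is a multiple of $\rho_{\nu^j}$. So the conditional law of $w_{j+1}$ is the spectral law of a plane generator under $\tau_{\nu^j}$. Its moments obey \eqref{e:mom} with $2u$ in place of $u$. Also, (F2) and Chebyshev's sum inequality show that its second moment is at least $\omega(\nu^j)/(2n^2)$. For small $c_1$ we conclude that
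\begin{align*}
\E[(1-\gamma w_{j+1}^2)^4\mid\text{past}]&\le3/2&&\text{always},\\
\E[(1-\gamma w_{j+1}^2)^2\mid\text{past}]&\le1-c_1\alpha/4+Cc_1^2\alpha\le1-c\alpha&&\text{if }\omega(\nu^j)\ge\omega/4 .
\end{align*}
Let $\mathcal B$ be the event $\omega(\nu^\ell)<\omega/4$. Outside $\mathcal B$, the second bound applies at every step. On $\mathcal B$ we use the Cauchy--Schwarz inequality. This gives
\[
\tau_\lambda(\Psi^2)\le(1-c\alpha)^\ell+(3/2)^{\ell/2}\Pr(\mathcal B)^{1/2}.
\]
So \eqref{e:goal} follows once we show $\Pr(\mathcal B)\le e^{-\ell}$.

\emph{The diagram rarely shrinks.} Let $\Pi$ project onto the last $n-2\ell$ coordinates. For fixed $h$ put
\[
J_h=\sum_{i\le n/2}hH_ih^T,\qquad A=\Pi(\Lambda_h+nJ_h)\Pi,\qquad b_i=\|(I-\Pi)\zeta_i\|^2 .
\]
Then $A$ is a generator of $SO(n-2\ell)$. By interlacing, its $i$th largest eigenvalue is at most $\lambda_i+n$. By (F4) and $\nu_i\le\lambda_i$, the eigenvalues of $\hat A$ on a component of type $\nu$ are at most
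\[
\sum_i\nu_i(\lambda_i+n)\le\sum_i\sqrt{\nu_i(\nu_i+n)\lambda_i(\lambda_i+n)}\le\sqrt{\omega(\nu)\,\omega}.
\]
Thus the projector of $\mathcal B$ is dominated by $e^{s\omega/2}e^{-s\hat A}$ for every $s>0$.

We have $\frac12\|\Pi\Lambda_h\Pi\|_F^2\ge\sum_i\lambda_i^2(1-2b_i)$. Since $J_h\zeta_i=\zeta_i$, we also have $\zeta_i^*\Pi J_h\Pi\zeta_i\ge1-3b_i$. Finally, $\sum_i\|\Pi\Lambda_h\Pi\zeta_i\|^2\le\frac12\|\Lambda_h\|_F^2=\sum_i\lambda_i^2$. These bounds give
\[
\sum_i\lambda_i\,\zeta_i^*A\zeta_i\ge\omega(1-3\bar b),\qquad\sum_i\lambda_i\|A\zeta_i\|^2\le2(\lambda_1+n)\,\omega,
\]
where $\bar b=\omega^{-1}\sum_i\lambda_i(\lambda_i+n)b_i$ is a convex combination of the $b_i$.

Choose $s=\min(k,n)/(16\omega)$. Then $s(\lambda_1+n)\le1/8$. To see this, use $\omega\ge nk$ if $\lambda_1\le n$, and $\omega\ge\lambda_1(\lambda_1+n)$ otherwise. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, \eqref{e:coh} gives
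\[
\langle v_h,e^{-s\hat A}v_h\rangle\le\exp\big(-\tfrac34s\omega+3s\omega\bar b\big).
\]
Integrate over $h$ and use \eqref{e:sphere}, noting that $3s\omega\le n/4$. We obtain $\Pr(\mathcal B)\le2^\ell e^{-k_0/64}\le e^{-\ell}$.
\end{proof}

\subsection{High levels}

The bound in Lemma~\ref{l:mid} stops improving at level $n$, while $\cH_q$ is infinite. We therefore add a block of small smooth rotations.

Draw independent copies $g_1,\dots,g_L$ of $G$ as the second part of the seed. List the generators $g_j^TH_ag_j$, for $j\le L$ and $a\le\ell$, as $A_1,\dots,A_N$, keeping those with equal $j$ together. Here $N=L\ell\le n^2$. Put
\[
\Gamma(\theta)=\prod_{i=1}^Ne^{\ii\theta_iA_i},\qquad\theta\in(-n^{-5},n^{-5})^N .
\]
The factors with equal $j$ combine into $g_j^T$ times $\ell$ plane rotations times $g_j$. So the cost is $O(Ln\log^2n)$. Every partial product is within $n^{-3}$ of the identity.

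Let the $n^5\theta_i$ be independent, with density proportional to $\exp(-1/(1-t^2))$ on $(-1,1)$. The characteristic function of this standard bump satisfies $|\phi(t)|\le Ce^{-c\sqrt{|t|}}$.

\begin{lemma}[High levels]\label{l:high}
With probability at least $1-n^{-2}$ over $g_1,\dots,g_L$, both of the following hold.
\begin{enumerate}[(a)]
\item If $\lambda\in\cH_q$ and $k=|\lambda|\ge n^{12}$, then $\|\E\rho_\lambda(\Gamma(\theta))\|\le Cd_\lambda^{1/2}\exp(-c\sqrt{k/n^7})$.
\item For every $q'\le q$ and $V\in\cM_{q'}$, the map $\theta\mapsto\Gamma(\theta)V$ is a submersion into $\cM_{q'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Xi_{\lambda,h}=\Lambda_h/(2k)$, which has nuclear norm $1$. Let $A$ be a generator with $\|A\|\le1$, and let $w$ have the spectral law of $\hat A$ in the vector $v_h$. By \eqref{e:coh} and Hoeffding's lemma,
\begin{equation}\label{e:hoef}
\Pr\big(|w-k\tr(\Xi_{\lambda,h}A)|\ge tk\big)\le2e^{-kt^2/2}.
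\end{equation}

Let $\mathcal X$ be the set of generators of rank at most $2q$ and nuclear norm $1$. We first show that, with the stated probability,
\begin{equation}\label{e:ell}
\max_i|\tr(\Xi A_i)|\ge2n^{-2}-n^{-3}\qquad\text{for all }\Xi\in\mathcal X .
\end{equation}
The matrices $\Xi_{\lambda,h}$ with $\lambda_{q+1}=0$ and $k\ge n^{12}$ are dense in $\mathcal X$. By the usual volume bound for low-rank matrices, they contain an $n^{-3}$-net of $\mathcal X$ in nuclear norm with at most $n^{Cqn}$ points.

Fix a net point $\Xi_{\lambda,h}$. If $|\tr(\Xi_{\lambda,h}\,g^TH_ag)|\le2n^{-2}$ for all $a\le\ell$, then \eqref{e:hoef} applied to $v_{gh}$ gives $\|\Theta\rho_\lambda(g)v_h\|^2\ge1/2$. By Lemma~\ref{l:mid}, this has probability at most $2\exp(-cn/\log^{10}n)$ for $g=G$. The $g_j$ are independent, so a union bound over the net proves \eqref{e:ell} when $C_0$ is large.

For (a), fix $h$. The rows of $\lambda$ below row $q$ contain at most $qn/2$ boxes, so $\Xi_{\lambda,h}$ is within $n^{-3}$ of $\mathcal X$. Choose the index $i$ that \eqref{e:ell} provides for a nearest point. Condition on all angles except $\theta_i$, and let $u_i$ be the product of the factors to the right of the $i$th. Then
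\[
|\tr(\Xi_{\lambda,u_ih}A_i)|\ge2n^{-2}-4n^{-3}\ge n^{-2}.
\]
Averaging over $\theta_i$ applies $\phi(n^{-5}\hat A_i)$ to $v_{u_ih}$. By \eqref{e:hoef}, this vector has spectral mass at most $2e^{-k/(8n^4)}$ on $|w|\le k/(2n^2)$. The remaining factors are unitary. Therefore
\[
\|\E\rho_\lambda(\Gamma(\theta))\,v_h\|\le C\exp\big(-c\sqrt{k/n^7}\big)\qquad\text{for every }h .
\]
Now (a) follows from $\|B\|^2\le\tr(B^*B)=d_\lambda\int\|Bv_h\|^2\,dh$.

For (b), note that $\Gamma^{-1}\partial_i\Gamma=\ii\,u_i^TA_iu_i$. If the derivative is not surjective, then some nonzero generator $\Xi$ is orthogonal to all $u_i^TA_iu_i$ and to all generators that annihilate $V$. The latter condition says $(I-VV^T)\Xi(I-VV^T)=0$, so $\rank\Xi\le2q$. After normalization, $\Xi\in\mathcal X$ and $|\tr(\Xi A_i)|\le2n^{-3}$ for all $i$. This contradicts \eqref{e:ell}.
\end{proof}

\subsection{Combining the blocks}\label{s:assembly}

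Let $T=\prod_{a\le\ell}e^{\ii t_aH_a}$, with independent uniform angles $t_a\in[0,2\pi)$. Using fresh independent copies $T_j$ of $T$ and $G_j$ of $G$, define
\[
Q_0=\Gamma(\theta)\prod_{j=1}^L(T_jG_j).
\]

\begin{theorem}[Fast rotation]\label{t:fast}
The rotation $Q_0$ has cost $O(qn\log^{13}n)$. With probability at least $1-1/n$ over the seed, $\Delta_q(Q_0)\le1/n$ and $Q_0$ is $q'$-regular for all $q'\le q$.
\end{theorem}

\begin{proof}
The cost is $O(Ln\log^2n)$, and regularity is Lemma~\ref{l:high}(b). The matrix $\E\rho_\lambda(Q_0)$ is the product of the expectations of the blocks, each of norm at most $1$. We split $\Delta_q$ by level.

Levels $k\le k_0$ contribute at most $\sum_{k\ge1}n^{-2k}\le2n^{-2}$, by (F1) and Lemma~\ref{l:low}.

For $k_0<k<n^{12}$, (F1) and Lemma~\ref{l:hook}(b) bound the sum of $d_\lambda^2$ at level $k$ by $\exp(Cq\min(k,n)\log n)$. The matrix $\E\rho_\lambda(T)$ is a projector dominated by $\Theta$. So Lemma~\ref{l:mid} gives
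\[
\|\E\rho_\lambda(Q_0)\|\le\exp\big(-cL\min(k,n)/\log^{10}n\big).
\]
For large $C_0$ these levels contribute at most $n^{-2}$.

By Lemmas~\ref{l:hook}(b) and \ref{l:high}(a), the remaining levels contribute at most
\[
C\sum_{k\ge n^{12}}(4k+2)^{4qn}\exp\big(-c\sqrt{k/n^7}\big)\le n^{-2},
\]
because $4qn\le n^2$ while $\sqrt{k/n^7}=n^{5/2}\sqrt{k/n^{12}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
If $n$ is bounded or $q>n/\log^{13}n$, take $Q=U$. As a product of Householder reflections, it is generated and applied in $O(n^2)$ operations.

Otherwise apply Theorem~\ref{t:fast} with $4q$ in place of $q$. A product of $m$ independent copies of $Q_0$, with the same seed, is $q$-regular and has $\Delta_{4q}\le n^{-m}$. Lemma~\ref{l:tilt} and Theorem~\ref{t:transfer} give (b). For (a), fix a good seed and apply Lemma~\ref{l:tilt} to $Q_0$ with $2q$ in place of $q$. The reweighted law is still $q$-regular, and it satisfies \eqref{e:hookmatch} with $\epsilon=0$. This defines $Q$.

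For fixed matrices $B_1,B_2$, the matrix $B_1QB_2$ $q$-matches $B_1UB_2$. To see this, adjoin the intermediate products $gB_2V(z)$ and $g^TB_1^TV'(z)$ to $z$ as unknowns. This gives a $q$-checkable problem for $g$ with the same solutions. In particular, we can take $S_H=[I_r\ \ 0]\,Q$.

By rotation invariance, the Gaussian sketch is distributed as $U'\Sigma U$ with independent factors, where $U'$ is Haar distributed on $SO(r)$ and $\Sigma$ is a random $r\times n$ diagonal matrix. Put $S_G=Q'\Sigma Q$, where $Q'$ is independent and $q$-matches $U'$. Replace $U$ by $Q$ conditionally on $(U',\Sigma)$, and then $U'$ by $Q'$ conditionally on $(\Sigma,Q)$. By Fubini's theorem, each replacement preserves almost sure finiteness and all expected sums.
\end{proof}

\section{Total and Excess Uncertainties}\label{s:stat}

We return to regression. The sketches $S_H$ and $S_G$ are those of Theorem~\ref{t:main}(a), and each is compared with the dense sketch that it matches.

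\subsection{The solution and its standard error}

In this subsection $q=8$, so both sketches have cost $O(n\log^{13}n)$.

\begin{corollary}[Exact distribution]\label{c:law}
Let $S$ be $S_H$ or $S_G$, and fix $X$, $y$ and $a\in\R^p$.
\begin{enumerate}[(a)]
\item If $r\ge p$, then $\rank(SX)=p$ almost surely, and
\[
\big(\tilde\beta,\ \ S(y-X\tilde\beta),\ \ (X^TS^TSX)^{-1}a\big)
\]
has the same joint distribution as for the dense sketch.
\item If $r<p$, then $P_0\beta_0$ has the same distribution as for the dense sketch, for every $\beta_0$.
\item If $S=S_G$, $r>p$, $\hat e\ne0$ and $a\ne0$, then
\[
\frac{\sqrt{r-p}\;\,a^T(\tilde\beta-\hat\beta)}{\|S(y-X\tilde\beta)\|\,\sqrt{a^T(X^TS^TSX)^{-1}a}}
\]
has Student's $t$ distribution with $r-p$ degrees of freedom.
\end{enumerate}
\end{corollary}

\begin{proof}
Together, (E1) and (E2) form a $4$-checkable problem. It has exactly one solution if and only if $\rank(SX)=p$, which holds almost surely for the dense sketches when $r\ge p$. Corollary~\ref{c:unique} gives (a). The same argument with (E3) gives (b), since the dense sketched matrix then has full row rank.

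For a Gaussian sketch, $S\hat e\sim\mathcal N(0,\|\hat e\|^2I_r)$ is independent of $SX$. Thus $Sy=SX\hat\beta+S\hat e$ is a Gaussian linear model given $SX$, as observed in \cite{AAR}. The quantity in (c) is its classical $t$ statistic, so (c) follows from (a).
\end{proof}

\begin{corollary}[Optimal total uncertainty]\label{c:total}
Let $S=S_H$ and $p+2\le r<n$. For every $X$, we have $P_0=I_p$ almost surely, and
\[
\E[P]=P_X,\qquad\E[PP^T]-P_X=\frac{n-r}{r-p-1}\,P_X .
\]
For every fixed $y$, we have $\E[\tilde\beta]=\hat\beta$, and the minimax error \eqref{e:EW} is attained. Under the Gaussian linear model,
\[
\E[\tilde\beta]=\beta_0,\qquad\Var[\tilde\beta]=\frac{n-p-1}{r-p-1}\,\sigma^2(X^TX)^{-1}.
\]
\end{corollary}

\begin{proof}
By Corollary~\ref{c:law}, $Py$ has the same law as for the Haar sketch, for each $y$. Lemma~\ref{l:EW} then gives $\E[P]=P_X$ and \eqref{e:EW}. Since $PP^T=\sum_i(Pe_i)(Pe_i)^T$, the matrix $\E[PP^T]$ also equals its Haar value, which is a multiple of $P_X$ by invariance.

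Rank preservation gives $PP^T-P_X=(P-P_X)(P-P_X)^T$. Moreover, $\|y-Py\|^2=\|\hat e\|^2+\|(P-P_X)y\|^2$. Summing \eqref{e:EW} over an orthonormal basis of $\range(X)^\perp$ gives $\E\|P-P_X\|_F^2=p(n-r)/(r-p-1)$. This determines the multiple. The last display follows from \eqref{e:CI}.
\end{proof}

Corollary~\ref{c:total} shows that the optimal oblivious sketch for regression is not unique, and that one optimal sketch runs in nearly linear time. Because the bias is zero, averaging $m$ independent solutions divides the algorithmic mean squared error by exactly $m$, however large $m$ is.

\subsection{Singular values and stationary points}

The next results concern problems with many solutions.

\begin{corollary}[Exact spectral correlations]\label{c:spec}
Let $S=S_G$ with $p\le r$, or $S=S_H$ with $p\le r\le n-p$. Let $1\le j\le\min(p,q/2)$. For every $X$, the eigenvalues $x_1,\dots,x_p$ of $X^TS^TSX$ are almost surely distinct. For every Borel $f\ge0$,
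\[
\E\sum_{i_1,\dots,i_j\ \mathrm{distinct}}f(x_{i_1},\dots,x_{i_j})
\]
is the same as for the dense sketch. This remains true if $f$ also depends on the corresponding eigenprojectors.
\end{corollary}

\begin{proof}
Take $j$ copies of (E4), and require the eigenvectors to be orthogonal. This problem is $2j$-checkable. It has finitely many solutions if and only if the spectrum is simple, and then each $j$-tuple of eigenvalues occurs $2^j$ times. For the dense sketches $X^TS^TSX$ has a density, so its spectrum is almost surely simple. Apply Theorem~\ref{t:main}.
\end{proof}

For orthonormal $X$, these are the correlation functions of the real Wishart and Jacobi ensembles. They are reproduced at every scale, in the bulk and at both edges, even when $r=p$.

Corollary~\ref{c:spec} also controls extreme singular values. Let $N$ count the eigenvalues in a Borel set. By Bonferroni's inequalities, the probabilities of $N=0$ for the fast and dense sketches differ by at most the dense value of $\E\binom Nj$.

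Finally, Theorem~\ref{t:main} applies to (E5) whenever its solution set is almost surely finite for the dense sketch. The expected number of solutions in each region is then preserved. The loss and penalty may be, for example, Tukey's biweight and the SCAD penalty.

\section{Limits of Fast Sketching}\label{s:limits}

We show that the cost in Theorem~\ref{t:main} is nearly optimal, that checkability cannot be dropped, and that continuous randomness is needed.

Say that a random matrix has \emph{at most $N$ parameters} if it takes values in a countable union of semialgebraic sets of dimension at most $N$. This holds if every realization has cost at most $N$, since there are finitely many programs of that length up to the choice of at most $N$ scalars.

\begin{theorem}[Lower bounds]\label{t:lower}
Let $p\le r<n$ and $q<n$.
\begin{enumerate}[(a)]
\item A random rotation with at most $N$ parameters that $(q,\epsilon)$-matches $U$ has $N\ge qn-q(q+1)/2$.
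\item Let $S$ have orthonormal rows and at most $N$ parameters. If $\|P-P_X\|$ has the same law as for the Haar sketch for every $X$, then $N\ge p(n-r)$.
\item If $S$ equals some nonzero matrix with positive probability, then $\tr\Var[\tilde\beta]$ is unbounded over designs with $X^TX=I_p$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first $q$ columns are the unique solution of a $q$-checkable problem. So their law is absolutely continuous on $\cM_q$, and $N\ge\dim\cM_q$. This proves (a).

For (b), some compact piece of a cell of dimension at most $N$ has positive probability. It is covered by $O(t^{-N})$ balls of radius $t$. Hence for every small $t$ there is a matrix $S_t$ with orthonormal rows such that $\Pr(\|S-S_t\|\le t)\ge at^N$, where $a>0$ does not depend on $t$. Choose $\range(X)$ inside the row space of $S_t$.

Let $\varphi$ be the largest principal angle between $\range(X)$ and the row space of $S$. Then $\|P-P_X\|=\tan\varphi$ whenever $\varphi<\pi/2$, and $\|S-S_t\|\le t$ implies $\sin\varphi\le t$. The $r$-planes that contain $\range(X)$ form a compact submanifold of codimension $p(n-r)$. So the Haar sketch has $\Pr(\sin\varphi\le t)=O(t^{p(n-r)})$, independently of $X$. Letting $t\to0$ gives (b).

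For (c), let $S_0\ne0$ be the atom. Let $u_1,\dots,u_n$ be its right singular vectors, with $S_0u_1\ne0$ and $S_0u_n=0$. Take $X=[\,u_1\sin t+u_n\cos t,\ u_2,\dots,u_p\,]$. The columns of $S_0X$ are orthogonal, so $\tilde\beta_1=u_1^Ty/\sin t$ when $S=S_0$. Hence $\Var[\tilde\beta_1]\ge\Pr(S=S_0)\,\sigma^2/\sin^2t$, which diverges as $t\to0$.
\end{proof}

Theorem~\ref{t:lower} separates the two kinds of quantities in \cite{CI}. The statistical quantities $\E[P_0]$ and $\E[PP^T]$ can be reproduced exactly in nearly linear time. The law of $\|P-P_X\|$, which governs the numerical error bounds there, cannot when $p$ and $n-r$ are both large. Two products certify that a number is a singular value, but not that it is the extreme one.

\section{Discussion}

We showed that the cost of reproducing a dense random sketch is governed by the number of products needed to check an answer. For regression this number is constant. Exact unbiasedness, the minimax error, finite-sample inference and the spectral correlations of any fixed order are therefore all compatible with nearly linear time.

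Two limitations remain. First, the logarithmic factor and the constants are large, so the construction is not a practical replacement for existing transforms. Second, we have no efficient sampler for the exactly matching law. The sampler in Theorem~\ref{t:main}(b) has relative error $n^{-m}$, which applies to all probabilities and to the expectations of all nonnegative functions of a checkable solution. We do not know whether cost $O(qn\log n)$ is achievable, or whether a standard process such as Kac's walk has the same relative accuracy after nearly linearly many steps and a mild conditioning.

\end{document}
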